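\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Rn}{\mathbf{R}^n}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\LS}{\operatorname{LSF}}
\newcommand{\Symp}{\operatorname{Sym}^+}
\newcommand{\Bary}{\mathscr{B}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bfseries\large A SHORT PROOF OF THE CLOSURE UNDER BARYCENTERS OF LOCATION-SCATTER FAMILIES WITH A RADIAL GENERATOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Aldrigo proved that a location-scatter family with a radially symmetric, possibly singular, generator is closed under 2-Wasserstein barycenters, and that the barycenter is unique and determined by a matrix equation. We give a short proof of this theorem, including the unique solvability of the equation, starting from the definition of the Wasserstein distance. The square of the solution is obtained as the Lagrange multiplier of an elementary minimum problem. We also show, by an explicit computation on the regular octagon, that radial symmetry cannot be replaced by normalization.
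\end{abstract}

\section{Introduction}

Let $(\Pt(\Rn),W_2)$ be the quadratic Wasserstein space. Following Agueh and Carlier \cite{AC}, the \emph{barycenters} of $\mu_1,\dots,\mu_N\in\Pt(\Rn)$ with weights $\bl=(\lambda_1,\dots,\lambda_N)\in[0,1]^N$, $\sum_j\lambda_j=1$, are the elements of
\[
\Bary_\bl(\mu_1,\dots,\mu_N):=\operatorname*{argmin}_{\nu\in\Pt(\Rn)}\ \sum_{j=1}^N\lambda_jW_2^2(\mu_j,\nu).
\]
For $N=2$ and equal weights these are the midpoints of the geodesics from $\mu_1$ to $\mu_2$. A family of measures is \emph{closed under barycenters} if it contains all barycenters of finitely many of its members.

The basic example is the family of non-degenerate Gaussians \cite[Theorem 6.1]{AC}, which is an instance of a \emph{location-scatter family}
\[
\LS(\mu_0):=\{(f_{A,m})_\#\mu_0:\ A\in\Symp(\Rn),\ m\in\Rn\},\qquad f_{A,m}(x):=Ax+m.
\]
Here $\Symp(\Rn)$ is the cone of symmetric positive definite matrices. The following extension of the Gaussian case was asserted in \cite[Corollary 4.5]{ABCM}.

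\begin{claim}\label{claim}
If $\mu_0\in\Pt(\Rn)$ has a density, mean zero and identity covariance, then $\LS(\mu_0)$ is closed under barycenters.
\end{claim}

Aldrigo \cite{Ald} disproved the claim by smoothing a three-point measure and passing to the limit, and established the following replacement \cite[Theorem 2]{Ald}.

\begin{theorem}[Aldrigo]\label{main}
Let $A_1,\dots,A_N\in\Symp(\Rn)$ and $m_1,\dots,m_N\in\Rn$, let $\bl$ be weights, and put $m_\bl:=\sum_j\lambda_jm_j$. The equation
\begin{equation}\label{eqX}
X^2=\sum_{j=1}^N\lambda_j(XA_j^2X)^{1/2}
\end{equation}
has exactly one solution $X_\bl\in\Symp(\Rn)$. If $\mu_0\in\Pt(\Rn)$ is radially symmetric and $\mu_j:=(f_{A_j,m_j})_\#\mu_0$, then
\[
\Bary_\bl(\mu_1,\dots,\mu_N)=\{(f_{X_\bl,m_\bl})_\#\mu_0\}.
\]
In particular, $\LS(\mu_0)$ is closed under barycenters.
\end{theorem}

The proof in \cite{Ald} reduces to centered measures, solves a multi-marginal transport problem, and then analyzes a case of equality. It imports two theorems from \cite{AC}: the equivalence of the barycenter and multi-marginal problems, and the unique solvability of \eqref{eqX}. The latter is proved in \cite{AC} by Brouwer's theorem and the duality and uniqueness theory of barycenters. Other proofs use the convergence of a fixed-point iteration \cite{ABCM}, or the concavity and differential calculus of the matrix square root \cite{BJL}; see also \cite{KSS}, and \cite{YZ} for a formulation in terms of matrix factors. One can also pass from Gaussians to other radial generators by Gelbrich's inequality and its equality case (\cite{Gel}, \cite[Theorem 2.3]{ABCM}), but this presupposes the Gaussian theorem.

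In this note we prove Theorem \ref{main} without any of these results. The idea is to take as unknowns the linear parts $C_j$ of the transport maps, instead of $X$. We minimize the rational function $\sum_j\lambda_j\tr(A_j^2C_j^{-1})$ under the linear constraint $\sum_j\lambda_jC_j=\one_n$. A minimizer exists because the function blows up at the boundary, and the Lagrange multiplier is $X_\bl^2$. One quadratic identity (Lemma \ref{lem}) then identifies the barycenter and gives the uniqueness of both the barycenter and $X_\bl$. The same lemma yields an explicit counterexample to Claim \ref{claim}, with no limiting argument.

Several ingredients are known. Lemma \ref{lem} is the affine case of the optimality criterion in \cite[Remark 3.9]{AC}, which goes back to \cite{KS,RU}. We prove it through the affine case of the variance inequality of Chewi, Maunu, Rigollet and Stromme \cite[Theorem 6]{CMRS}, stated there for absolutely continuous measures. Their treatment of Gaussians \cite[Proposition 15]{CMRS}, which combines that inequality with duality and Brouwer's theorem, is the argument closest to ours. The function we minimize is essentially the dual functional of \cite{AC} restricted to quadratic potentials; for its two-matrix analogue see \cite{OP} and \cite[Theorem 2(i)]{BJL}. We use radial symmetry as in \cite{Ald}, and deduce the uniqueness of $X_\bl$ from that of the barycenter as in \cite{AC}. We have not found elsewhere the use of this minimization to solve \eqref{eqX}, nor the octagon example.

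\medskip
\textbf{Structure of the paper.} Section \ref{sec_not} contains the notation and Lemma \ref{lem}. The counterexample is in Section \ref{sec_counter}, and the proof of Theorem \ref{main}, which does not depend on it, is in Section \ref{sec_proof}.

\section{Notation and preliminaries}\label{sec_not}

We write $\one_n$ for the identity matrix and $S^{1/2}$ for the unique positive definite square root of $S\in\Symp(\Rn)$. Matrices are also regarded as linear maps. A measure $\mu\in\Pt(\Rn)$ is \emph{normalized} if it has mean $0$ and covariance $\one_n$, and \emph{radially symmetric} if $R_\#\mu=\mu$ for all orthogonal $R$. With $\Pi(\mu,\nu)$ denoting the set of couplings of $\mu$ and $\nu$,
\[
W_2^2(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\int|y-x|^2\,d\gamma(x,y).
\]
Beyond this definition, we only use that $W_2(\mu,\nu)>0$ when $\mu\ne\nu$.

\begin{lemma}\label{lem}
Let $\bl$ be weights and let $T_j(x)=C_jx+c_j$, with $C_j\in\Symp(\Rn)$ and $c_j\in\Rn$, satisfy $\sum_j\lambda_jT_j=\mathrm{id}$. Then every $\rho\in\Pt(\Rn)$ is the unique barycenter of $(T_1)_\#\rho,\dots,(T_N)_\#\rho$ with weights $\bl$.
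\end{lemma}

\begin{proof}
Put $\mu_j:=(T_j)_\#\rho$ and $q_j(x):=|x|^2-\langle C_jx+2c_j,x\rangle$. By hypothesis, $\sum_j\lambda_jq_j=0$. Expanding the squares gives, for all $x,y\in\Rn$,
\begin{equation}\label{square}
|y-T_j(x)|^2=|x-T_j(x)|^2+\langle C_j(y-x),y-x\rangle+q_j(y)-q_j(x).
\end{equation}
Let $\nu\in\Pt(\Rn)$, and choose $\alpha>0$ with $C_j\ge\alpha\one_n$ for all $j$. Since $T_j$ is invertible, every coupling of $\mu_j$ and $\nu$ is the image of some $\gamma\in\Pi(\rho,\nu)$ under $(x,y)\mapsto(T_j(x),y)$. Integrating \eqref{square} against $\gamma$ and taking the infimum over $\gamma$, we get
\[
W_2^2(\mu_j,\nu)\ge W_2^2(\mu_j,\rho)+\alpha W_2^2(\rho,\nu)+\int q_j\,d\nu-\int q_j\,d\rho .
\]
The integrals cancel in the weighted sum, so
\[
\sum_{j=1}^N\lambda_jW_2^2(\mu_j,\nu)\ge\sum_{j=1}^N\lambda_jW_2^2(\mu_j,\rho)+\alpha W_2^2(\rho,\nu),
\]
and the last term is positive unless $\nu=\rho$.
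\end{proof}

\section{A counterexample to Claim \ref{claim}}\label{sec_counter}

Let $R_\theta$ be the counterclockwise rotation of $\R^2$ by the angle $\theta$, and let $\mu_0$ be the uniform probability on a regular octagon centered at the origin. Being invariant under $R_{\pi/4}$, it has mean zero and scalar covariance. We choose the size of the octagon so that $\mu_0$ is normalized. Set
\[
M:=\begin{pmatrix}7&1\\7&3\end{pmatrix},\qquad
C_1:=\frac12\begin{pmatrix}3&-1\\-1&1\end{pmatrix},\qquad
C_2:=\frac12\begin{pmatrix}1&1\\1&3\end{pmatrix}.
\]
The matrices
\[
C_1M=\begin{pmatrix}7&0\\0&1\end{pmatrix}\qquad\text{and}\qquad
C_2MR_{-\pi/4}=\frac1{\sqrt2}\begin{pmatrix}5&9\\9&19\end{pmatrix}
\]
are positive definite, so both measures $\nu_j:=(C_jM)_\#\mu_0$ belong to $\LS(\mu_0)$. Since $C_1,C_2\in\Symp(\R^2)$ have average $\one_2$, Lemma \ref{lem} gives $\Bary_{(1/2,1/2)}(\nu_1,\nu_2)=\{M_\#\mu_0\}$.

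Suppose that $M_\#\mu_0=(f_{A,m})_\#\mu_0$ with $A\in\Symp(\R^2)$. Comparing means gives $m=0$, so $M^{-1}A$ preserves $\mu_0$. This matrix has positive determinant, and it is orthogonal because $\mu_0$ is normalized. It is therefore a rotation of the octagon, that is, $A=MR_\theta$ with $\theta$ a multiple of $\pi/4$. But $MR_\theta$ is symmetric only if $\cos\theta-7\sin\theta=7\cos\theta+3\sin\theta$, which means $\tan\theta=-3/5$, a contradiction. Thus the only midpoint of $\nu_1$ and $\nu_2$ lies outside $\LS(\mu_0)$.

\section{Proof of Theorem \ref{main}}\label{sec_proof}

Indices with $\lambda_j=0$ affect neither \eqref{eqX} nor the barycenters, so we discard them (allowing $N=1$).

\medskip
\emph{Step 1: equation \eqref{eqX} has a solution.} Consider
\[
\Phi(C_1,\dots,C_N):=\sum_{j=1}^N\lambda_j\tr(A_j^2C_j^{-1}),\qquad\text{where } C_j\in\Symp(\Rn),\quad\sum_{j=1}^N\lambda_jC_j=\one_n .
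\]
The constraint gives $C_j\le\lambda_j^{-1}\one_n$. Since $A_j^2$ is positive definite, an upper bound on $\Phi$ also bounds each $C_j^{-1}$. Hence the nonempty set $\{\Phi\le\Phi(\one_n,\dots,\one_n)\}$ is compact, and $\Phi$ has a minimizer $(C_1,\dots,C_N)$.

Put $S_j:=C_j^{-1}A_j^2C_j^{-1}\in\Symp(\Rn)$. For $i\ne j$, $H$ symmetric and $|t|$ small, we may replace $(C_i,C_j)$ by $(C_i+t\lambda_jH,\ C_j-t\lambda_iH)$. The derivative of $(C+tH)^{-1}$ at $t=0$ is $-C^{-1}HC^{-1}$, so minimality gives
\[
\lambda_i\lambda_j\tr\big((S_j-S_i)H\big)=0 .
\]
Taking $H=S_j-S_i$ shows that all the $S_j$ coincide. Write their common value as $X^2$ with $X\in\Symp(\Rn)$. Then $C_jX^2C_j=A_j^2$, whence $(XC_jX)^2=XA_j^2X$ and
\[
\sum_{j=1}^N\lambda_j(XA_j^2X)^{1/2}=\sum_{j=1}^N\lambda_jXC_jX=X^2 .
\]

\emph{Step 2: every solution gives the unique barycenter.} Let $X\in\Symp(\Rn)$ be any solution of \eqref{eqX}, and let $\rho:=(f_{X,m_\bl})_\#\mu_0$. The positive definite matrices $C_j:=X^{-1}(XA_j^2X)^{1/2}X^{-1}$ satisfy
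\[
\sum_{j=1}^N\lambda_jC_j=\one_n\qquad\text{and}\qquad C_jX^2C_j=A_j^2 .
\]
By the first relation, the maps $T_j(x):=C_j(x-m_\bl)+m_j$ satisfy $\sum_j\lambda_jT_j=\mathrm{id}$. By the second, $R_j:=A_j^{-1}C_jX$ is orthogonal, and hence preserves $\mu_0$. As $T_j\circ f_{X,m_\bl}=f_{A_j,m_j}\circ R_j$, we have $(T_j)_\#\rho=\mu_j$. Lemma \ref{lem} now gives $\Bary_\bl(\mu_1,\dots,\mu_N)=\{\rho\}$.

\medskip
\emph{Step 3: the solution is unique.} Equation \eqref{eqX} does not involve $\mu_0$, so we may apply Step 2 with the standard Gaussian as generator. If $X,Y\in\Symp(\Rn)$ are solutions, then $X^2$ and $Y^2$ are both the covariance of the resulting barycenter. Therefore $X=Y$. \qed

\begin{remark}
When all weights are positive, \eqref{square} also recovers the uniqueness of the optimal multi-marginal plan noted at the end of \cite{Ald}. Let $\rho$ and $T_j$ be as in Step 2, let $\gamma$ be a coupling of $\mu_1,\dots,\mu_N$, and put $b:=\sum_j\lambda_jx_j$ and $z_j:=T_j^{-1}(x_j)$. Each $z_j$ has law $\rho$ under $\gamma$, and the multi-marginal cost $\frac12\sum_{i,j}\lambda_i\lambda_j|x_i-x_j|^2$ equals $\sum_j\lambda_j|b-x_j|^2$. By \eqref{square} with $(x,y)=(z_j,b)$, its integral is
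\[
\sum_{j=1}^N\lambda_j\int|x-T_j(x)|^2\,d\rho(x)+\sum_{j=1}^N\lambda_j\int\langle C_j(b-z_j),b-z_j\rangle\,d\gamma .
\]
The first sum does not depend on $\gamma$. The second is nonnegative, and vanishes exactly when $z_1=\dots=z_N$ almost everywhere, that is, when $\gamma=(T_1,\dots,T_N)_\#\rho$.
\end{remark}

\end{document}
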